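# Heavy Tails and the False Discovery Rate of Bayesian Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a global sparsity parameter is said to correct automatically for multiple testing. This paper determines what frequentist guarantee the correction provides, for independent normal observations of known variance and an arbitrary fixed mean vector. The answer is governed by the tails of the prior. To any fixed symmetric slab in the two-group model we attach an index $q\in[0,1]$. If the inclusion probability has a nonincreasing prior density with support bounded away from one, a high enough posterior cutoff keeps the false discovery rate (FDR) below $q+\varepsilon$, in every dimension and at every mean vector. If $q=1$, as for every slab of finite variance, then under a uniform hyperprior the FDR tends to one along some sparse sequence, whatever the cutoff. For power tails with $0<q<1$ we find the exact worst-case FDR in the limit of high cutoffs, under truncated default hyperpriors. It is the same for one-group and two-group models, and is about $0.3255$ for the horseshoe. Finally, the thresholded horseshoe with its original cutoff $1/2$ and untruncated half-Cauchy hyperprior has FDR at most $C/\log(ep/s)$ whenever at most $s\ge1$ of the $p$ means are nonzero. This holds in finite samples, with no condition on signal strength.

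**Keywords:** false discovery rate; horseshoe prior; multiple testing; normal scale mixtures; two-group model.

## 1 Introduction

### 1.1 The testing rules

Let $y_i\sim N(\theta_i,1)$, $i=1,\dots,p$, be independent, with $\theta$ fixed and unknown. A testing rule declares $R$ of the means nonzero, $V$ of them wrongly. Its false discovery rate is $\mathrm{FDR}=E_\theta\{V/\max(R,1)\}$ (Benjamini and Hochberg, 1995).

We study two hierarchical models. In both, the means are independent given a global parameter $u$.

- In the **two-group model**, $\theta_i\sim(1-u)\delta_0+uG$. The slab $G$ is a fixed symmetric distribution with no atom at zero. The weight $w_i$ is the posterior probability that $\theta_i\neq0$.
- In the **one-group model**, $\theta_i\sim N(0,\tau^2\lambda_i^2)$ and $u=\tau^2$. The local scales satisfy $1/(1+\lambda_i^2)\sim \mathrm{Be}(q,b)$, with $0<q<1$ and $b>0$ (Armagan et al., 2011). The horseshoe is $q=b=1/2$. The weight $w_i$ is the posterior mean of $\tau^2\lambda_i^2/(1+\tau^2\lambda_i^2)$.

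The rule declares $\theta_i$ nonzero when $w_i\ge1-\alpha$, where $0<\alpha\le1/2$.

Throughout, the hyperprior for $u$ has a nonincreasing density. We call it *truncated* if it is supported on $(0,\bar u]$, where $\bar u<1$ in the two-group model and $\bar u<\infty$ in the one-group model. The *default* hyperpriors are the uniform distribution for the inclusion probability and the standard half-Cauchy for $\tau$, with or without a fixed truncation.

Carvalho, Polson and Scott (2008) proposed the one-group rule with $\alpha=1/2$. Their simulations showed it limiting false positives much as the two-group rule does, through the automatic penalty studied by Scott and Berger (2006). They presented multiplicity control and robustness to large signals as two separate strengths of the horseshoe. We show that the heavy tails behind the second are also what gives the first a uniform frequentist guarantee.

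### 1.2 The tail index as an error level

Let $\phi$ be the standard normal density, and let $g=G*\phi$ be the predictive density of a signal. Define

$$
\bar G(t)=\int_{|y|>t}g,\qquad M(t)=\int_{|y|\le t}\frac{y^2}{t^2}\,g(y)\,dy,\qquad
q(G)=\limsup_{t\to\infty}\frac{M(t)}{M(t)+\bar G(t)} .
$$

Every slab of finite variance has $q(G)=1$. The Cauchy and Strawderman–Berger slabs have $q(G)=1/2$.

**Theorem 1.** *Consider the two-group model with any fixed symmetric slab.*

*(a) Let the hyperprior be truncated at $\bar u<1$. For each $\varepsilon>0$ there is an $\alpha_0>0$, depending only on $(G,\bar u,\varepsilon)$, such that*
$$\mathrm{FDR}\le q(G)+\varepsilon\qquad\text{for all }\alpha\le\alpha_0,\ p\ge1,\ \theta\in\mathbb R^p .$$

*(b) Let the hyperprior be uniform, truncated or not. If $q(G)>0$, then $\inf_\alpha\sup_{p,\theta}\mathrm{FDR}>0$. If $q(G)=1$, then for every $\alpha$ there are vectors $\theta\in\mathbb R^p$ with $o(p)$ nonzero entries along which $\mathrm{FDR}\to1$.*

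Thus, under a truncated uniform hyperprior, some cutoff gives a worst-case FDR below one if and only if $q(G)<1$. By a criterion of Lévy (1937), this says that $g$ lies outside the domain of partial attraction of the normal law. Arbitrarily small levels can be reached by raising the cutoff if and only if $q(G)=0$.

Say that a model has *power tails of index* $q\in(0,1)$ if it is the one-group model above, or a two-group model with $g(y)\sim A|y|^{-1-2q}$ for some $A>0$. In the latter case $q(G)=q$. Put

$$
I(a)=2q\int_0^1\frac{\cosh(ax)-1}{x^{1+2q}}\,dx,\qquad
Q(q)=\sup_{a>0}\frac{I(a)-1}{I(a)+\cosh a-1}. \tag{1}
$$

**Theorem 2.** *Consider either model with power tails of index $q\in(0,1)$. Then $0<Q(q)<q$, and the following hold.*

*(a) For each $\varepsilon>0$ there is a floor $t_1$ such that the rule "$w_i\ge1-\alpha$ and $|y_i|\ge t_1$" has*
$$\mathrm{FDR}\le Q(q)+\varepsilon\qquad\text{for all }\alpha\le1/2,\ p\ge1,\ \theta\in\mathbb R^p .$$
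*The floor depends only on $\varepsilon$ and on $G$ or $(q,b)$. Under a truncated hyperprior it is redundant for all small $\alpha$.*

*(b) Under a default hyperprior, for every $\alpha$ and every fixed floor $t_1\ge0$,*
$$\liminf_{p\to\infty}\ \sup_{\theta\in\mathbb R^p}\mathrm{FDR}\ge Q(q).$$

For a truncated default hyperprior and no floor, the two parts give
$$\lim_{\alpha\to0}\ \sup_{p,\theta}\mathrm{FDR}=Q(q).$$
A $\mathrm{Be}(q,b)$ shrinkage prior, with a truncated hyperprior and a high enough cutoff, is therefore a level-$q$ FDR procedure in every dimension. Neither the prior nor the cutoff involves $p$.

For the horseshoe, integration by parts in (1) gives
$$
Q(1/2)=1-\min_{a>0}\frac{\cosh a}{a\int_0^a x^{-1}\sinh x\,dx}\approx0.3255 .
$$
The Strawderman–Berger mixture has the same constant. The agreement between the two models therefore extends to their worst cases.

The floor in Theorem 2(a) cannot simply be deleted (Section 4.3). For sparse vectors, however, the original rule needs no modification.

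**Theorem 3.** *Consider either model with power tails of index $q\in(0,1)$, with no floor and with or without truncation. There is a constant $C$, depending only on $G$ or $(q,b)$, such that*
$$\mathrm{FDR}\le\frac{C}{\log(ep/s)}$$
*for all $\alpha\le1/2$, all $1\le s\le p$, and all $\theta$ with at most $s$ nonzero entries.*

*Under a default hyperprior the order is sharp. There is a $c>0$ such that, for each fixed $\alpha$ and each small fixed $\pi>0$, the supremum of the FDR over vectors with at most $\pi p$ nonzero entries has lower limit at least $c/\log(1/\pi)$ as $p\to\infty$.*

Section 5 shows that, under default hyperpriors, these rules also reach the optimal detection boundary.

### 1.3 Comparison with earlier results

The closest result is that of Castillo and Roquain (2020). They treat the empirical-Bayes two-group rule with a Laplace or quasi-Cauchy slab. For large $p$ they bound its FDR by a multiple of $\log\log p/\log p$, uniformly over vectors with $s\le p^{v}$ nonzero entries, where $v<1$. Theorem 3 gives a fully Bayesian bound for power tails at every sparsity level, without the iterated logarithm. Theorem 1(b) shows that for the fully Bayesian Laplace rule, the condition $s=o(p)$ alone gives no control.

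For one-group rules, Datta and Ghosh (2013) study misclassification risk when the means come from a two-group prior. Salomond (2017) and Paul et al. (2025) obtain asymptotic error bounds for sparse vectors with separated signals. The fully Bayesian results of the latter use hyperpriors whose support shrinks with $p$. Banerjee et al. (2026) obtain asymptotic guarantees under sparsity for horseshoe-based rules with $\tau$ estimated by marginal likelihood. Liang et al. (2025) seek FDR control by tuning the horseshoe with a frequentist procedure.

To our knowledge, Theorems 1 and 2 give the first nontrivial FDR bounds for these hierarchical rules that hold over all of $\mathbb R^p$.

The proofs study the score of the marginal likelihood, as do Johnstone and Silverman (2004) and van der Pas et al. (2017). The comparison between the two models builds on the sparse limit of McCullagh and Polson (2018).

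## 2 False Discoveries and the Global Parameter

Below, $c$ and $C$ are positive constants that may change from line to line. In Sections 2 and 3 they never depend on $p$, $\theta$ or $\alpha$.

Let $m_u$ be the marginal density of one observation given $u$, and let $W_u(y)$ be its weight given $u$. Then
$$w_i=\int W_u(y_i)\,\pi(du\mid y).$$
The function $W_u(y)$ is continuous, and nondecreasing in both $|y|$ and $u$. In the two-group model this follows from $W_u=ug/m_u$, since $g/\phi$ increases with $|y|$. In the one-group model, the posterior density of $v=u\lambda^2$ is proportional to
$$v^{b-1}(u+v)^{-b-q}N(y\mid0,1+v),$$
which has a monotone likelihood ratio in both parameters.

The rule therefore rejects exactly when $|y_i|\ge T$, where
$$T=\inf\Big\{t\ge0:\int W_u(t)\,\pi(du\mid y)\ge1-\alpha\Big\}$$
is a symmetric function of $|y_1|,\dots,|y_p|$.

### 2.1 A bound for data-dependent thresholds

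Let $\pi_0$ be the fraction of zeros in $\theta$, and let $P_\mu(t)=\Pr\{|N(\mu,1)|\ge t\}$. Put
$$
h_\mu(y)=e^{-\mu^2/2}\cosh(\mu y),\qquad h=\frac1p\sum_jh_{\theta_j},\qquad
H(t)=\frac1p\sum_j\frac{P_{\theta_j}(t)}{P_0(t)} .
$$
The ratio $P_\mu(t)/P_0(t)$ is the mean of $h_\mu$ under $\phi$ conditioned on $|y|\ge t$. It is thus nondecreasing in $t$, and at least $\max\{1,h_\mu(t)\}$. For an even function $Z$, write
$$\bar EZ=\frac1p\sum_jE_\theta Z(y_j)=\int Zh\phi .$$

**Lemma 4.** *Let $T$ be any symmetric function of $|y_1|,\dots,|y_p|$, and let $R=\#\{j:|y_j|\ge T\}$. For fixed $t\ge0$, let $V_t$ count the zero means with $|y_i|\ge\max(T,t)$. Then*
$$E_\theta\frac{V_t}{\max(R,1)}\le\psi(t):=\min\Big\{\frac{\pi_0}{H(t)},\ pP_0(t)\Big\}.$$

For a fixed threshold and random means, the first term is the familiar formula of Storey (2003).

*Proof.* The second bound follows from $E V_t\le pP_0(t)$. For the first, we may assume that $T\ge t$, since raising $T$ to $t$ only reduces $R$. We may also assume that $p\ge2$.

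Condition on the set $\mathcal A=\{j:|y_j|\ge t\}$, on the unordered values $\{|y_j|:j\in\mathcal A\}$, and on the remaining observations. This fixes $T$ and $R$. Each assignment of the values to $\mathcal A$ has probability proportional to $\prod_{j\in\mathcal A} h_{\theta_j}(|y_j|)$.

Let $i,j\in\mathcal A$ with $\theta_i=0$. Exchanging their values maps the assignments that reject $i$ but not $j$ onto those that reject $j$ but not $i$. The exchange does not lower the probability, because $h_0=1$ and $h_{\theta_j}$ is nondecreasing. Hence $i$ is rejected with conditional probability at most $R/|\mathcal A|$. It follows that
$$E\frac{V_t}{\max(R,1)}\le\sum_{i:\theta_i=0}P_0(t)\,E\frac1{1+|\mathcal A\setminus\{i\}|}.$$

Let $\bar P$ be the average of $P_{\theta_j}(t)$ over $j\ne i$. It is at least $H(t)P_0(t)$, since the omitted term is the smallest. By the inequality of arithmetic and geometric means, the last expectation is
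$$\int_0^1\prod_{j\ne i}\{1-xP_{\theta_j}(t)\}\,dx\le\int_0^1(1-x\bar P)^{p-1}dx\le\frac1{pH(t)P_0(t)} .\qquad\square$$

The function $\psi$ is continuous and decreases to zero. It remains to show that the posterior is unlikely to put $T$ where $\psi$ is large.

### 2.2 The score function

Define
$$
S_u=u\,\partial_u\log m_u,\qquad U_u=1-\frac{\phi}{m_u},\qquad
D_u=\int\frac{(m_u-\phi)^2}{m_u},\qquad r_u=\frac{\phi(0)}{m_u(0)}-1 .
$$
Since $m_u/\phi$ is a mixture of the functions $h_\mu$, the function $U_u$ is nondecreasing in $|y|$. Also $r_u\ge0$ and $-r_u\le U_u\le1$. In the two-group model $S_u=U_u$ exactly, and $r_u\le u\phi(0)/g(0)$.

Fix $t>0$. Define $a_j\ge0$ by $\cosh a_j=P_{\theta_j}(t)/P_0(t)$, and put
$$
k(y)=\frac1p\sum_j\{\cosh(a_jy/t)-1\},
$$
$$
X_u=\int_{|y|\le t}\{(m_u-\phi)_++r_u\phi\}\,k+(1+r_u)H(t)P_0(t).
$$
The next lemma says that signals cannot raise the score much unless they also produce an excess of observations beyond $t$.

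**Lemma 5.** *For $|y|\le t$,*
$$h(y)-1\le k(y)\le\{H(t)-1\}\,y^2/t^2. \tag{2}$$
*Moreover, $\bar EU_u\le X_u-D_u$ and $\bar EU_u^2\le(1+r_u)(D_u+X_u)$.*

*Proof.* We first show that $h_{\theta_j}(y)\le\cosh(a_jy/t)$ on $[-t,t]$. This is clear if $a_j\ge|\theta_j|t$. Otherwise the ratio of the left side to the right increases with $|y|$, and it is at most one at $t$. The second inequality in (2) follows from
$$\cosh(ax)-1\le x^2(\cosh a-1),\qquad |x|\le1. \tag{3}$$

Now drop the subscript $u$. The identity $U\phi=(m-\phi)-(m-\phi)^2/m$ gives $\int U\phi=-D$ and $U\phi\le m-\phi$. Since $\int(h-1)\phi=0$ and $0\le U+r\le1+r$,
$$\bar EU+D=\int(U+r)(h-1)\phi\le\int_{|y|\le t}(U+r)k\phi+(1+r)\int_{|y|>t}h\phi\le X .$$

For the second moment, $\phi/m\le1+r$ gives $\int U^2\phi\le(1+r)D$. Also $|U|\le1+r$ and $|U|\phi\le(m-\phi)_++r\phi$. The same split at $t$ then gives $\int U^2(h-1)\phi\le(1+r)X$. $\square$

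To treat both models together, write $\omega=u^\nu$, where $\nu=1$ in the two-group model and $\nu=q$ in the one-group model.

**Lemma 6.** *In a model with power tails there is a positive, continuous, even function $\gamma(y)\sim A|y|^{-1-2q}$ for which the following hold, uniformly over $0<u\le1$.*

*(a) $|m_u-\phi|+r_u\phi\le\omega\gamma$ and $W_um_u\le C\omega\gamma$. In particular, $r_u\le C\omega$ and $m_u\ge c\phi$.*

*(b) Both $(m_u-\phi)/(\omega\gamma)$ and $W_um_u/(\omega\gamma)$ tend to one as $|y|\to\infty$.*

*(c) $|S_u-\nu U_u|\le C_1\omega^\rho(U_u+C_1\omega)$, for some constants $\rho,C_1>0$.*

*In the one-group model the following also holds, for all $u>0$.*

*(d) $S_u$ takes values in $[-b,q]$ and is nondecreasing in $|y|$. The integral $\int S_u\phi$ is negative and continuous in $u$. For each $y$, $S_u(y)\to-\min(b,1/2)$ as $u\to\infty$.*

*Proof.* See Appendix A. $\square$

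Put $\Gamma(t)=\int_{|y|>t}\gamma\sim(A/q)t^{-2q}$. Since $D_u=\int U_u(m_u-\phi)$ has a nonnegative integrand, part (b) gives
$$
D_u\ge\{1-o(1)\}\,\omega\Gamma(t')\quad\text{whenever }t'\to\infty\text{ and }\omega\gamma(t')/\phi(t')\to\infty. \tag{4}
$$
Taking $t'=2\sqrt{\log(1/\omega)}$ shows that $\omega^{1+\rho}=o(D_u)$ as $u\to0$.

### 2.3 The posterior for the global parameter

**Lemma 7.** *Consider the one-group model, or the two-group model with any slab. For each $\varepsilon\in(0,1)$ there are $c,C,\zeta>0$, depending only on $\varepsilon$ and on $G$ or $(q,b)$, with the following property. Suppose that $t>0$, $0<u_1\le1/2$ and $\Delta>0$ satisfy*

1. *$W_{2u_1}(t)\le1-3\alpha/2$;*
2. *$X_u\le(1-\varepsilon)D_u$ and $D_u\ge\Delta(u/u_1)^\nu$ for all $u\in[u_1,1]$;*
3. *in the one-group model, $\int|h-1|\phi\le\zeta$.*

*Then $\Pr(T\le t\mid y_i)\le Ce^{-cp\Delta}$ for every $i$ and every value of $y_i$.*

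*Proof.* Let
$$J=\int_{u\ge u_1}\Big\{5+\sum_jS_u(y_j)\Big\}_+\frac{du}u,$$
where the integral stops at $u=1$ in the two-group model.

Suppose that $J\le1$. Because the hyperprior density is nonincreasing, the posterior density $f$ satisfies $f(2u)\le e2^{-5}f(u)$ for $u\ge u_1$. Integrating gives $\pi(u\ge2u_1\mid y)\le e/16<1/3$. By condition 1, $\int\{1-W_u(t)\}\pi(du\mid y)>\alpha$, so $T>t$. It is therefore enough to bound $\Pr(J>1\mid y_i)$. We may assume that $p\Delta\ge1$.

Suppose that an even function $Z\ge S_u$ satisfies
$$|Z|\le K,\qquad\bar EZ\le-d,\qquad\bar EZ^2\le Kd, \tag{5}$$
with $K\ge1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\bar Ee^{Z/(2K)}\le1-d/(4K)$. Independence and the inequality of arithmetic and geometric means then give
$$E\Big[\exp\Big\{\sum_jZ(y_j)/(2K)\Big\}\,\Big|\,y_i\Big]\le e\cdot e^{-pd/(4K)},$$
where the factor $e$ pays for fixing one coordinate. Consequently the conditional mean of $\{5+\sum_jZ(y_j)\}_+$, and the conditional probability that it is positive, are both at most $C_Ke^{-pd/(4K)}$.

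In the two-group model take $Z=U_u$. Lemma 5 gives (5) with $d=\varepsilon D_u$ and a fixed $K$. Hence
$$E(J\mid y_i)\le C\int_{u_1}^\infty \exp\{-cp\Delta(u/u_1)^\nu\}\,\frac{du}u\le Ce^{-cp\Delta}. \tag{6}$$

In the one-group model, split the range at two constants $u_0<1<u_2$.

For $u\le u_0$, take $Z=(q+C_1\omega^\rho)U_u+C_1^2\omega^{1+\rho}$. Since $\omega^{1+\rho}=o(D_u)$, a small enough $u_0$ gives (5) with $d=q\varepsilon D_u/2$. This part of $J$ obeys (6).

For $u\ge u_2$, let $\beta=\min(b,1/2)/2$ and take $Z=-\beta+(\beta+q)1\{|y|>y_0\}$. Choose $y_0$ so that $\int Z\phi<0$. By Lemma 6(d), we can then choose $u_2$ so that $S_u\le Z$ for all $u\ge u_2$. If $\zeta$ is small, this single function satisfies (5) with constant $d$. This part of $J$ therefore vanishes outside an event of conditional probability $Ce^{-cp}$.

For $u_0\le u\le u_2$, take $Z=S_u$. By Lemma 6(d) and compactness, (5) again holds with constant $d$ if $\zeta$ is small. This part of $J$ has conditional mean at most $Ce^{-cp}$.

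Finally, $\Delta\le D_{u_1}\le r_{u_1}\le C$, so the terms $e^{-cp}$ have the required order. Markov's inequality completes the proof. $\square$

## 3 Error Control

### 3.1 Arbitrary slabs

The mechanism is easiest to see in the two-group model. The model predicts a fraction $u\bar G(t)$ of observations beyond $t$, and their absence pushes $u$ down. Weak signals push $u$ up, but by (2) their effect is at most about $u\{H(t)-1\}M(t)$. The two balance only if $1/H\le M/(M+\bar G)$, roughly speaking. Lemma 4 turns this into an FDR bound.

*Proof of Theorem 1(a).* We prove the bound $q(G)+3\varepsilon$, which we may assume is below one. Put $q'=q(G)+\varepsilon$. For all large $t$,
$$M(t)\le\frac{q'}{1-q'}\bar G(t). \tag{7}$$
The slab has infinite variance, since $q(G)<1$. Hence $t^2M(t)\to\infty$, and so $t^2\bar G(t)\to\infty$.

Fix a large $t_1$, and take $\alpha$ so small that $W_{\bar u}(t_1)<1-\alpha$. Then $T>t_1$ always. Let $t$ be the smallest number in $[t_1,\infty)$ with $\psi(t)\le q'+\varepsilon$. By Lemma 4 it suffices to show that $\Pr(T\le t)\le\varepsilon$.

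This is immediate if $t=t_1$ or if $W_{\bar u}(t)<1-\alpha$. Otherwise $\psi(t)=q'+\varepsilon$, so
$$H(t)\le1/(q'+\varepsilon),\qquad pP_0(t)\ge\varepsilon,$$
and there is a $u_1\le\bar u/2$ with $W_{2u_1}(t)=1-3\alpha/2$.

Since $1-2u_1\ge1-\bar u$, this equation gives $\phi(t)\le C\alpha u_1g(t)$. The same inequality holds at every $|y|\ge t$. Thus, for $u_1\le u\le1$,
$$P_0(t)\le C\alpha u_1\bar G(t),\qquad D_u\ge\int_{|y|>t}U_u^2m_u\ge(1-C\alpha)^2u\bar G(t).$$
We also have $(m_u-\phi)_+\le ug$ and $r_u\le Cu$. By (2) and (7),
$$
X_u\le u\bar G(t)\Big[\frac{\{H(t)-1\}q'}{1-q'}+\frac{C}{t^2\bar G(t)}+C\alpha\Big].
$$
The first term in brackets is at most $1-\varepsilon$. Choosing $t_1$ large and then $\alpha$ small gives $X_u\le(1-\varepsilon/2)D_u$.

Lemma 7 now applies with $\Delta=u_1\bar G(t)/2$, for which $p\Delta\ge c/\alpha$. Hence $\Pr(T\le t)\le Ce^{-c/\alpha}$, which is at most $\varepsilon$ for small $\alpha$. $\square$

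### 3.2 Power tails

We need four elementary bounds on $I$:
$$
I(a)\le\frac q{1-q}(\cosh a-1),\qquad I(a)\le\frac{C\cosh a}{1+a}, \tag{8}
$$
$$
I(a)\ge q\{\cosh(a/2)-1\},\qquad I(a)\ge2q\Big(\frac{\sinh a}a-1\Big). \tag{9}
$$
The first follows from (3). For the second, split the integral at $x=1/2$ and apply (3), with $a/2$ in place of $a$, to the lower half. The last two use $x^{-1-2q}\ge1$.

Write $\bar I(t)=p^{-1}\sum_jI(a_j)$, where the $a_j$ depend on $t$ as in Section 2.2.

**Lemma 8.** *In a model with power tails, for each $\varepsilon\in(0,1)$ there are $t_0,\eta,c,C>0$ with the following property. If $t\ge t_0$, $\bar I(t)\le1-\varepsilon$ and $H(t)\le\eta t^2$, then for every $\alpha\le1/2$ and every $i$,*
$$\Pr(T\le t\mid y_i)\le C\exp\{-ct^2pP_0(t)\}.$$

*Proof.* Define $u_1$ by $(2u_1)^\nu=c_0\phi(t)/\gamma(t)$. By Lemma 6(a), a small constant $c_0$ gives $W_{2u_1}(t)\le1/4$. This implies condition 1 of Lemma 7.

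Apply (4) with $t'=t+1$, and use $P_0(t)\le2\phi(t)/t$. As $t\to\infty$, uniformly over $u_1\le u\le1$,
$$D_u\ge\{1-o(1)\}\,\omega\Gamma(t),\qquad P_0(t)\le Ct^{-2}\omega\Gamma(t).$$
We may therefore take $\Delta=u_1^\nu\Gamma(t)/2\ge ct^2P_0(t)$.

Next, uniformly in $a\ge0$,
$$\int_{|y|\le t}\gamma(y)\{\cosh(ay/t)-1\}\,dy\le\{1+o(1)\}\,\Gamma(t)I(a).$$
Outside a large fixed interval, this follows from $\gamma(y)\sim A|y|^{-1-2q}$ and the substitution $y=tx$. By (3) and (9), the fixed interval contributes $O(t^{-2})I(a)$, and $t^{-2}=o\{\Gamma(t)\}$.

Lemma 6(a) now gives
$$X_u/D_u\le\{1+o(1)\}\bar I(t)+CH(t)/t^2,$$
which is at most $1-\varepsilon/2$ for large $t_0$ and small $\eta$. Finally, (2) gives
$$\int|h-1|\phi=2\int(h-1)_+\phi\le2H(t)\{t^{-2}+P_0(t)\}\le C\eta .$$
All three conditions of Lemma 7 hold. $\square$

*Proof of Theorem 2(a).* By (8) and (9), the ratio in (1) tends to $-\infty$ as $a\to0$, is positive for large $a$, and tends to zero as $a\to\infty$. Its supremum $Q$ is thus positive and attained. The ratio is strictly less than $I/(I+\cosh a-1)$, which is at most $q$ by (8). Hence $0<Q<q$.

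Fix a large $t_1$. Let $t$ be the smallest number in $[t_1,\infty)$ with $\psi(t)\le Q+\varepsilon$. If $t=t_1$, Lemma 4 applied to $\max(T,t_1)$ gives the result.

Otherwise $\pi_0\ge(Q+\varepsilon)H(t)$ and $pP_0(t)\ge Q$. The definition of $Q$ says that
$$(1-Q)I(a)\le1\{a>0\}+Q(\cosh a-1),\qquad a\ge0 .$$
Average this over the $a_j$, noting that $a_j=0$ when $\theta_j=0$:
$$(1-Q)\bar I(t)\le1-\pi_0+Q\{H(t)-1\}\le1-Q-\varepsilon .$$
Thus $\bar I(t)\le1-\varepsilon$. Also $H(t)\le1/Q\le\eta t^2$ if $t_1$ is large. Lemmas 4 and 8 give
$$\mathrm{FDR}\le Q+\varepsilon+\Pr(T\le t)\le Q+\varepsilon+Ce^{-ct_1^2},$$
which is at most $Q+2\varepsilon$ for large $t_1$.

Under truncation, $T>t_1$ always holds once $1-\alpha>W_{\bar u}(t_1)$, so the floor is then redundant. $\square$

### 3.3 Sparse vectors

*Proof of the upper bound in Theorem 3.* Let $L=\log(p/s)$. Fix a large constant $K$ and put $\delta=K/L$. We may assume that $L$ exceeds any given constant, since otherwise the claim is trivial. In particular, assume $\delta\le1/4$ and $\pi_0\ge1/2$.

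Since $\psi(0)=\pi_0$, there is a $t$ with $\psi(t)=\delta$. Then $H(t)\le L/K$ and $pP_0(t)\ge\delta$.

Either $H(t)=\pi_0/\delta\ge2$ or $pP_0(t)=\delta\le s$. In the first case $P_0(t)\le P_0(t)\{H(t)-1\}\le s/p$. So in both cases $P_0(t)\le e^{-L}$, and hence $t^2\ge L$.

Let $x\in[t/2,t]$. Then $H(x)\le L/K\le4x^2/K$. At most $s$ of the $a_j$ defined at $x$ are nonzero. Separating those below $L/2$ from the rest, and using (8),
$$\bar I(x)\le C\frac sp\,e^{L/2}+\frac{CH(x)}L\le Ce^{-L/2}+\frac CK .$$
For large $K$ and $L$, Lemma 8 applies with $\varepsilon=1/2$. It gives
$$\Pr(T\le x\mid y_i)\le C\exp\{-cLpP_0(x)\},\qquad t/2\le x\le t. \tag{10}$$

Now divide the false discoveries by the size of $|y_i|$.

- Those with $|y_i|\ge t$ contribute at most $\delta$ to the FDR, by Lemma 4.
- By (10), those with $t/2\le|y_i|<t$ have expected number at most
$$Cp\int_{t/2}^t\exp\{-cLpP_0(x)\}\,2\phi(x)\,dx\le C\int_0^\infty e^{-cLz}dz\le\frac CL .$$
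- Those with $|y_i|<t/2$ require $T\le t/2$. Since $e^{x^2/2}P_0(x)$ is decreasing, $pP_0(t/2)\ge\delta e^{3L/8}\ge1$. By (10), this event has probability at most $Ce^{-cL}$.

The three contributions sum to at most $C/L$. $\square$

## 4 Least Favorable Signals

The hardest vectors have many equal and very weak signals. Fix $\pi_1\in(0,1)$ and $\mu>0$, and let $\theta$ have $\lfloor\pi_1p\rfloor$ entries equal to $\mu$ and the rest zero. In this section $h$, $H$ and $\bar E$ denote their limits as $p\to\infty$. Thus
$$h(y)=h(0)+\pi_1e^{-\mu^2/2}\{\cosh(\mu y)-1\},\qquad h(0)=1-\pi_1+\pi_1e^{-\mu^2/2}. \tag{11}$$

**Lemma 9.** *Use a default hyperprior, and let $2u_1$ be less than one and interior to its support. Suppose that $W_{u_1}(t)>1-\alpha$ and that $\bar ES_u>0$ for $0<u\le2u_1$. Then, with any floor $t_1\le t$,*
$$\liminf_{p\to\infty}\mathrm{FDR}\ge(1-\pi_1)/H(t).$$

*Proof.* With $m_0=\phi$, the function $\log(m_u/\phi)(y)$ is continuous in $u\in[0,2u_1]$. It is bounded in absolute value by $C+y^2/2$. By the uniform law of large numbers, its sample average converges in probability to $\bar E\log(m_u/\phi)$, uniformly on this interval.

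The limit is strictly increasing in $u$, and the hyperprior gives positive mass to $[3u_1/2,2u_1]$. Hence $\pi(u\le u_1\mid y)\to0$ in probability, and $\Pr(T\le t)\to1$.

By the Glivenko–Cantelli theorem, the proportion of false discoveries at threshold $x$ converges to $(1-\pi_1)/H(x)$, uniformly over $x\in[0,t]$. Since $H$ is nondecreasing, the result follows. $\square$

We shall take $\mu=a/t$ with $t$ large. Mills' ratio gives, for fixed $a,x>0$,
$$H(xt)\to1-\pi_1+\pi_1\cosh(ax)\qquad(t\to\infty). \tag{12}$$

### 4.1 Arbitrary slabs

*Proof of Theorem 1(b).* Write $q=q(G)>0$, and fix $\pi_1$ and $a$ with
$$\pi_1a^2q>2(1-q). \tag{13}$$
Let $t\to\infty$ along a sequence on which $M/(M+\bar G)\to q$, and put $\mu=a/t$.

The function $\Lambda=g/\phi$ is log-convex. It satisfies $\Lambda(0)\le1$ and $\Lambda(t)\ge ce^{ct}$. Hence $\Lambda(2t)\ge\Lambda(t)^2$. With $u_1=\Lambda(t)^{-3/2}$, it follows that $W_{u_1}(2t)\to1$.

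Let $u\le2u_1$. On $[-t,t]$ we have $|\phi/m_u-1|\le Ce^{-ct}$ and $h\le\cosh a$. Outside this interval $S_u>0$. Therefore, by (11),
$$
\begin{aligned}
\bar ES_u/u&\ge\int_{|y|\le t}(g-\phi)h-Ce^{-ct}\\
&\ge-\bar G(t)+\pi_1e^{-\mu^2/2}\Big\{\frac{a^2}2M(t)-\big(e^{\mu^2/2}-1\big)\Big\}-Ce^{-ct}\\
&=-\bar G(t)+\{1+o(1)\}\frac{\pi_1a^2}2\{M(t)-t^{-2}\}.
\end{aligned}
$$
The last step uses $t^2M(t)\to1+\int\theta^2dG\in(1,\infty]$.

If the slab has infinite variance, then $M(t)-t^{-2}\sim M(t)$, and (13) makes the bound positive for large $t$. If the variance is finite, then $M(t)-t^{-2}\ge cM(t)$ and $\bar G(t)=o\{M(t)\}$, with the same conclusion.

Lemma 9, applied at $2t$, and (12) show that for every $\alpha$ the limiting FDR can be made at least
$$\frac{1-\pi_1}{1-\pi_1+\pi_1\cosh2a},$$
less an arbitrarily small amount. This proves the first claim.

If $q=1$, then (13) holds with $a=1$ and any $\pi_1>0$. The displayed bound tends to one as $\pi_1\to0$. Letting $\pi_1$ decrease slowly enough with $p$ proves the second claim. $\square$

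### 4.2 Power tails

*Proof of Theorem 2(b) and of the lower bound in Theorem 3.* Fix $\pi_1$ and $a$ with $\pi_1I(a)>1$. Choose $x_0<1$ so close to one that
$$\xi:=2q\pi_1\int_0^{x_0}\frac{\cosh(ax)-1}{x^{1+2q}}\,dx-x_0^{-2q}>0 .$$
Let $t\to\infty$, with $\mu=a/t$ and $u_1^\nu=t\phi(t)/\gamma(t)$. By Lemma 6(b), $W_{u_1}(t)\to1$.

Let $u\le2u_1$. On $|y|\le x_0t$, Lemma 6(a) gives $|\phi/m_u-1|\le e^{-ct^2}$. Outside this interval $U_u>0$. Therefore, by (11),
$$
\bar EU_u\ge\pi_1e^{-\mu^2/2}\int_{|y|\le x_0t}(m_u-\phi)\{\cosh(\mu y)-1\}
-h(0)\int_{|y|>x_0t}(m_u-\phi)-C\omega e^{-ct^2}.
$$
A fixed bounded interval contributes $O(\omega t^{-2})$ to the first integral. By Lemma 6(b), the right side is thus $\{\xi+o(1)\}\omega\Gamma(t)$, uniformly in $u$.

Since $\omega^\rho=o\{\Gamma(t)\}$, Lemma 6(c) gives $\bar ES_u>0$ for all $u\le2u_1$, once $t$ is large. By Lemma 9 and (12), the supremum of the FDR over vectors with at most $\pi_1p$ nonzero entries has lower limit at least
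$$\frac{1-\pi_1}{1-\pi_1+\pi_1\cosh a}. \tag{14}$$

For Theorem 2(b), take $a$ to attain the supremum in (1), and let $\pi_1$ decrease to $1/I(a)$. Then (14) tends to $Q(q)$.

For Theorem 3, take $\pi_1$ small and choose $a$ with $I(a)=2/\pi_1$. By (9), $a\le C\log(1/\pi_1)$ and $\pi_1\cosh a\le Ca$. Hence (14) is at least $c/\log(1/\pi_1)$. $\square$

### 4.3 Why a floor or a truncation is needed

Take the horseshoe with the untruncated half-Cauchy hyperprior and no floor. Let $n$ means be zero, and let the other $n+1$ tend to infinity.

The tail calculation of Appendix A gives $m_u(y)/m_1(y)\to u^{1/2}$ as $|y|\to\infty$. This ratio is uniformly bounded when $u$ is bounded. For fixed $y$, $m_u(y)$ is at least a constant multiple of $u^{-1/2}$ when $u\ge1$, and the hyperprior density has order $u^{-3/2}$.

The unnormalized posterior density therefore converges to a function of order at least $1/u$ at infinity, which is not integrable. So the posterior for $u$ escapes to infinity, and every weight tends to one. For every $\alpha$ the FDR tends to $n/(2n+1)$, which exceeds $Q(1/2)$ for large $n$.

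## 5 Power

An FDR bound is of little use if the rule seldom rejects. The next result holds for every data vector.

**Theorem 10.** *Consider a model with power tails, a default hyperprior and a fixed $\alpha$. There is a constant $C$ such that, for every $p$, every $y\in\mathbb R^p$ and every $t\ge C$,*
$$\#\{j:|y_j|\ge t\}\ge Cp\,t^{1+2q}\phi(t)\quad\Longrightarrow\quad T\le t .$$

*Proof.* Let $N$ be the count on the left, and let $\ell(u)$ be the log likelihood. Define $u_1$ by $u_1^\nu=K_1\phi(t)/\gamma(t)$. By Lemma 6(b), for large $K_1$ and $t$ we have $W_u(t)\ge1-\alpha/2$ and $U_u(t)\ge1/2$ throughout $[u_1,1]$.

Choose $K_2$ so that, for all large $t$, the prior odds of $(0,u_1]$ against $[2u_1,K_2u_1]$ are at most $\alpha/2$.

For large $t$ and $u\le K_2u_1$, Lemma 6 gives $S_u\ge-C_2\omega$ everywhere. If also $u\ge u_1$, it gives $S_u(y)\ge\nu/4$ for $|y|\ge t$. The hypothesis makes $N/(pu_1^\nu)$ as large as we please when $C$ is large. Integrating the score then gives
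$$
\sup_{u\le u_1}\ell(u)\le\ell(u_1)+\frac{C_2pu_1^\nu}{\nu}\le\ell(u_1)+\frac{\nu N\log2}8\le\inf_{2u_1\le u\le K_2u_1}\ell(u).
$$
Hence $\pi(u\le u_1\mid y)\le\alpha/2$. The weight at $t$ is at least $(1-\alpha/2)^2\ge1-\alpha$. $\square$

To see what this implies, let $s\to\infty$ and $L=\log(p/s)\to\infty$. Suppose that $\theta$ has $s$ nonzero entries, each of size at least $\sqrt{2L}+\beta$ for a fixed real $\beta$. Take
$$t=(2L+4\log L)^{1/2}=\sqrt{2L}+o(1).$$
Then $pt^{1+2q}\phi(t)=o(s)$, while a fraction at least $\Phi(\beta)-o_P(1)$ of the signal observations exceed $t$ in absolute value.

By Theorems 3 and 10, the FDR plus the expected fraction of missed signals is at most $1-\Phi(\beta)+o(1)$. Abraham et al. (2024) show that no rule has a smaller limiting worst-case value over this class.

## 6 Final Remarks

In the two-group model, a cutoff $1-\alpha$ bounds the FDR by $\alpha$ on average over the prior. At a fixed $\theta$ the situation is different. Under a truncated default hyperprior with power tails, raising the cutoff brings the worst-case FDR down only to $Q(q)$, and going lower requires a heavier tail. The parameter $b$, which shapes the one-group prior near zero, does not enter this limit.

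The results have limits. They assume independent normal errors of known variance and a slab of fixed scale, whereas Carvalho, Polson and Scott (2008) also place priors on those scales. The constants $\alpha_0$, $t_1$ and $C$ are independent of $p$ and $\theta$, but we have not computed them. The lower bounds use weak signals in very high dimensions, so they describe what can be guaranteed and need not describe typical data.

## A Proofs

*Proof of Lemma 6.* In the two-group model,
$$m_u-\phi=u(g-\phi),\qquad W_um_u=ug,\qquad r_u\le Cu,\qquad S_u=U_u .$$
Parts (a)–(c) hold with $\gamma=g+C\phi$.

In the one-group model, write $n_v(y)=N(y\mid0,1+v)$ and $B=B(q,b)$. The density of $v=u\lambda^2$ is
$$\frac{\omega}{B}\,f_u(v)\,v^{-1-q},\qquad f_u(v)=\Big(\frac v{u+v}\Big)^{b+q},$$
and $f_1\le f_u\le1$ for $u\le1$. Thus
$$
m_u-\phi=\frac\omega B\int_0^\infty(n_v-\phi)f_u(v)\frac{dv}{v^{1+q}},\qquad
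W_um_u=\frac\omega B\int_0^\infty\frac{v\,n_v}{1+v}f_u(v)\frac{dv}{v^{1+q}}. \tag{15}
$$

*Parts (a) and (b).* For $v\le1$, we have $n_v(y)\le Ce^{-y^2/4}$, and the mean value theorem gives $|n_v(y)-\phi(y)|\le Cve^{-y^2/5}$.

For $v>1$, substitute $v=y^2x$ and use $n_v(y)\le Cv^{-1/2}e^{-y^2/(4v)}$. Let $\chi\in(0,1)$, and let $f$ be bounded with $f(v)\to1$ as $v\to\infty$. Dominated convergence gives, as $|y|\to\infty$,
$$\int_1^\infty n_v(y)f(v)\frac{dv}{v^{1+\chi}}\sim|y|^{-1-2\chi}\int_0^\infty\frac{e^{-1/(2x)}}{\sqrt{2\pi x}}\frac{dx}{x^{1+\chi}} .$$
It follows that
$$\gamma_\chi(y):=\frac1B\int_0^\infty|n_v(y)-\phi(y)|\frac{dv}{v^{1+\chi}}$$
is continuous and asymptotic to a positive multiple of $|y|^{-1-2\chi}$.

By (15), $|m_u-\phi|\le\omega\gamma_q$. Since $m_u(0)\ge m_1(0)$ for $u\le1$, this also gives $r_u\le C\omega$. Take $\gamma=\gamma_q+C\phi$. Applying the estimates above to both integrals in (15), with $f_u$ between $f_1$ and $1$, proves (a) and (b).

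*Part (c).* Differentiating the first identity in (15) gives
$$
u\,\partial_um_u=q(m_u-\phi)-\frac{(b+q)\omega}B\int_0^\infty(n_v-\phi)f_u(v)\frac u{u+v}\frac{dv}{v^{1+q}} .
$$
Put $\chi=(1+q)/2$ and $\rho=(\chi-q)/q$. Since $u/(u+v)\le(u/v)^{\chi-q}$ and $\gamma_\chi\le C\gamma$,
$$|S_u-qU_u|\le C\omega^\rho\,\frac{\omega\gamma}{m_u}.$$
For large $|y|$, part (b) gives $\omega\gamma/m_u\le2U_u$. On the remaining bounded interval, $\omega\gamma/m_u\le C\omega$ and $U_u\ge-C\omega$. This proves (c).

*Part (d).* Put $z=v/(1+v)$. Differentiating either the density of $v$ or the likelihood $n_{u\lambda^2}$ gives two expressions for the score:
$$
S_u(y)=q-(b+q)E\Big(\frac u{u+v}\,\Big|\,y,u\Big)=\frac12E\{y^2z(1-z)-z\mid y,u\}. \tag{16}
$$
The first gives the range of $S_u$ and its monotonicity in $|y|$. Continuity of $\int S_u\phi$ follows by bounded convergence.

Let $\hat\theta(y)=yE(z\mid y,u)$. Its derivative is $E(z\mid y,u)+y^2\operatorname{var}(z\mid y,u)$. The second expression in (16) therefore reads
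$$2S_u=y\hat\theta-\hat\theta'-\hat\theta^2 .$$
Gaussian integration by parts gives $\int S_u\phi=-\frac12\int\hat\theta^2\phi<0$. For the horseshoe with $u\le1$, this sign was established by van der Pas et al. (2017).

Finally, the posterior density of $v$ is proportional to $v^{b-1}(1+v/u)^{-b-q}n_v(y)$. As $u\to\infty$, this increases to $v^{b-1}n_v(y)$, which is integrable exactly when $b<1/2$.

If $b<1/2$, the posterior for $v$ is tight, and the first expression in (16) tends to $-b$. If $b\ge1/2$, then $z\to1$ in posterior probability, and the second expression tends to $-1/2$. $\square$
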